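# Context-Based Dynamic Pricing with Non-Separable Demand: Optimal Regret against a Hierarchy of Revenue Benchmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable demand $f(p)+g(x)$ makes contextual pricing faster to learn, but a seller rarely knows whether its demand is separable. This paper shows what can be earned at the separable rate without that assumption. Expected demand is any bounded function that is nonincreasing in the price and Hölder continuous, with unknown exponent $k\le 1$, in an i.i.d. context of dimension $d$. We introduce revenue benchmarks $W_1\le W_2\le\cdots$ that increase to the clairvoyant revenue. The benchmark $W_m$ equals the clairvoyant revenue whenever the contexts form $m$ hidden segments within which demand curves do not cross; separable demand has $m=1$. We design one algorithm whose $T$-period regret against $W_m$, simultaneously for all $m$, is

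$$\widetilde{\mathcal O}\Big(\min\big\{m^{\theta}T^{1-\theta},\ T^{\frac{d+2k}{d+3k}}\big\}\Big),\qquad \theta=\min\Big\{\frac{k}{d+2k},\frac14\Big\}.$$

We prove a lower bound that matches this up to logarithmic factors for every $m$, $d$ and $k\le1$. For $m=1$ the rate is the one that Bu, Simchi-Levi and Wang obtained with known separability and smoothness. For large $m$ it is the optimal rate for unstructured demand.

*Key words:* dynamic pricing, contextual information, model misspecification, adaptivity, online learning

## 1. Introduction

A retailer that prices with contextual information usually commits to a demand model before learning begins. Bu, Simchi-Levi and Wang (henceforth BSW) describe such a process at an electronics retailer. Products are clustered, and each cluster is given a separable demand function $f(p)+g(x)$. BSW prove that separability lowers the regret of online learning.

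Their guarantees require the model to be correct and its smoothness to be known. In their concluding remarks they name both requirements as limitations. They also report an experiment in which a separable algorithm does well on non-separable demand, although its loss eventually stops shrinking.

The seller thus appears to face a choice. A separable algorithm learns quickly but may converge to the wrong prices. An unstructured algorithm is consistent but must try many prices in every region of the context space. We show that, at the level of the non-parametric rates, the seller need not choose.

### 1.1. Model and Research Questions

In each period $t=1,\dots,T$, where $T\ge2$, the seller sees a context $x_t\in[0,1]^d$ drawn independently from an unknown distribution $\mathcal P$. It charges $p_t\in[0,1]$ and observes

$$D_t=\lambda(p_t,x_t)+\varepsilon_t .$$

Given the past, $x_t$ and $p_t$, the noise is mean-zero and 1-sub-Gaussian. This includes binary purchase decisions. The expected revenue is $r(p,x)=p\lambda(p,x)$.

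**Assumption 1.** The function $\lambda$ is measurable, takes values in $[0,1]$, and is nonincreasing in $p$.

**Assumption 2.** For some unknown $k\in(0,1]$ and $L>0$, $|\lambda(p,x)-\lambda(p,x')|\le L\|x-x'\|_\infty^k$ for all $p,x,x'$.

Demand may be discontinuous in the price, and revenue may have many modes. A pricing rule $\pi$ has value $V(\pi)=\mathbb E\,r(\pi(x),x)$. The clairvoyant revenue is $\mathrm{OPT}=\mathbb E\sup_p r(p,x)$.

For a revenue target $y$, consider the menu of $m$ prices that lets the most contexts exceed $y$. Integrating over targets defines our benchmark:

$$W_m=\int_0^1 H_m(y)\,dy,\qquad H_m(y)=\sup_{\Phi\subset[0,1],\ |\Phi|\le m}\ \mathcal P\Big(\max_{p\in\Phi}r(p,x)>y\Big).\tag{1}$$

The menu may change with $y$, so even $W_1$ can involve a continuum of prices. The usual regret and the regret against $W_m$ are

$$R(T)=T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^T r(p_t,x_t),\qquad R_m(T)=T\,W_m-\mathbb E\sum_{t=1}^T r(p_t,x_t).$$

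We ask two questions. How much revenue can be secured at the separable rate when demand is not separable? Can one algorithm be optimal at every level between separable and unstructured demand?

### 1.2. Main Results and Contributions

The following results hold under Assumptions 1 and 2. Write

$$\theta=\min\Big\{\frac{k}{d+2k},\frac14\Big\},\qquad \psi_m(T)=\min\Big\{m^\theta T^{1-\theta},\ T^{\frac{d+2k}{d+3k}}\Big\}.$$

**The separable rate for non-separable demand.** Our algorithm, Self-Financing Search (`SFS`), has $R_1(T)=\widetilde{\mathcal O}(T^{1-\theta})$. The benchmark $W_1$ equals OPT for additive, multiplicative and monotone single-index demand. It is at least the value of any rule under which price and expected sales move together. For linear demand whose slope varies by a factor of three, it exceeds 92% of OPT, under the normalization in Proposition 1(e).

**Simultaneous optimality.** Without knowing $m$, $k$ or $L$, `SFS` satisfies

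$$R(T)\le\inf_{m\ge1}\Big\{T(\mathrm{OPT}-W_m)+\widetilde{\mathcal O}\big(\psi_m(T)\big)\Big\}.\tag{2}$$

The approximation term has coefficient one. For every $m$, the rate $\psi_m$ is optimal up to logarithmic factors, even for a seller who knows $m,k,L$ and that $W_m=\mathrm{OPT}$.

**Table 1.** Regret rates up to logarithmic factors. The last three rows are achieved by one algorithm and have matching lower bounds.

| Paper | Demand | Prior knowledge | Benchmark | Regret |
|---|---|---|---|---|
| BSW | $f(p)+g(x)$ | separability, $k$, $L$ | OPT | $T^{1-\theta}$ |
| Slivkins (2011) | Lipschitz | the metric | OPT | $T^{\frac{d+2}{d+3}}$ |
| This work | Assumptions 1–2 | none | $W_m$, all $m$ | $\psi_m(T)$ |
| This work | also $m$ non-crossing segments | none | OPT | $\psi_m(T)$ |
| This work | Assumptions 1–2 | none | OPT | $T^{\frac{d+2k}{d+3k}}$ |

**Highlights of technical contributions.** With no model to estimate, the algorithm improves its current pricing rule directly. The analysis has three parts.

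1. If the rule falls short of $W_m$, a constant fraction of the shortfall can be recovered by grouping contexts by their current revenue and offering $m$ prices to each group.
2. Those prices are found by letting each price pay for further trials with its successes. This needs no knowledge of $m$.
3. Initial allowances are heavy-tailed and gains are reinvested. A search that cannot pay off stays small, while a profitable search grows geometrically. This makes adaptation cheap.

### 1.3. Literature Review

**Dynamic pricing with demand learning.** Kleinberg and Leighton (2003) used monotonicity to discretize prices, and our hard instances perturb an equal-revenue curve as theirs do. For unstructured contextual demand, see Slivkins (2011), Chen and Gallego (2021) and Han et al. (2026).

Faster rates rely on a correct model. This may be separability, as in BSW, or an index structure, as in Chai et al. (2026) and Gong et al. (2026). For valuations with a Hölder mean and i.i.d. noise, Tullii et al. (2024) obtain $\widetilde{\mathcal O}(T^{(d+2k)/(d+3k)})$. Miao et al. (2019) learn clusters of parametric models.

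On misspecification, Besbes and Zeevi (2015) show that a linear model can suffice without contexts, and Nambiar et al. (2019) compete with the best linear model when the price effect is linear. Our benchmarks do not refer to a fitted model.

**Bandits with shared structure.** Lee et al. (2023) and Lu and Zhang (2026) study contexts that fall into a few groups with identical rewards. Azizi et al. (2022) compete with one small set of arms, using the online greedy method of Streeter and Golovin (2008). Separable demand already has infinitely many distinct curves and optimal prices, which is why our menus depend on the revenue target.

Model selection in contextual bandits (Foster et al. 2019) is costly in general (Marinov and Zimmert 2021). The impossibility of adapting to smoothness in Gur et al. (2022) concerns faster, margin-dependent rates.

**Sources of techniques.** Grouping by the level sets of a current solution appears in boosting for regression (Globus-Harris et al. 2023). Spreading successful actions across users goes back at least to Awerbuch et al. (2005). Paying for exploration from a surplus appears in conservative bandits (Wu et al. 2016). Our heavy-tailed allowances resemble the restart schedules of Luby et al. (1993). Lee et al. (2023) also group contexts by frequency.

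### 1.4. Structure and Notations

Section 2 studies the benchmarks, and Section 3 gives the algorithm and the regret bounds. Section 4 discusses consequences, and Section 5 concludes. Proofs are in the appendices. The notation $\widetilde{\mathcal O}$ hides powers of $\log T$ and constants depending on $d,k,L$, but never on $m$. We set

$$J=\lceil\log_2T\rceil,\qquad \Lambda=1000(J+2).$$

A *scale* is a number $\delta\in\{2^{-1},\dots,2^{-J}\}$. Its price grid is $\mathcal K_\delta=\{0,\delta,\dots,1-\delta\}$. Assumption 1 implies

$$r(p',x)\ge r(p,x)-\delta\quad\text{whenever } p-\delta\le p'\le p.\tag{3}$$

## 2. The Revenue Benchmarks

Demand is *non-crossing* on a set of contexts if, for any $x,x'$ in the set, either $\lambda(\cdot,x)\le\lambda(\cdot,x')$ or the reverse holds. Examples are $f(p)+g(x)$, $f(p)g(x)$ with $f\ge0$, and $1-F(p-g(x))$ for a distribution function $F$.

**Proposition 1.** *Suppose Assumption 1 holds.*

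*(a) $\sup_p\mathbb E\,r(p,x)\le W_1\le W_2\le\cdots\le\mathrm{OPT}$, and $\mathrm{OPT}-W_m\le1/m$.*

*(b) Suppose $m$ measurable sets of contexts have a union of probability at least $1-\rho$. If $\lambda$ is uniformly within $\eta$ of a non-crossing function on each of them, then $\mathrm{OPT}-W_m\le2\eta+\rho$.*

*(c) Let $\lambda^\uparrow(p,u)$ be the $u$-quantile of $\lambda(p,x)$. Then $W_1=\int_0^1\sup_p p\lambda^\uparrow(p,u)\,du$. This is the smallest clairvoyant revenue among models satisfying Assumption 1 that have the same distribution of expected demand at each price.*

*(d) For a rule $\pi$, let $q(x)=\lambda(\pi(x),x)$. If $(\pi(x)-\pi(x'))(q(x)-q(x'))\ge0$ for all $x,x'$, then $V(\pi)\le W_1$.*

*(e) Let $\lambda(p,x)=(a(x)-b(x)p)^+$, with $0\le a(x)\le1$ and $\frac12\le\underline b\le b(x)\le\kappa\underline b$. Then $W_m\ge\mathrm{OPT}/\cosh^2\big(\frac{\ln\kappa}{4m}\big)$.*

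Part (c) identifies $W_1$ with the comonotone coupling of Fréchet and Hoeffding (see Dhaene et al. 2002).

Part (d) covers pricing along an increasing supply function (Klemperer and Meyer 1989). It also covers a misspecified separable model $\hat bp+\hat g(x)$, with $\hat b<0$, that charges $\pi=-\hat g/(2\hat b)$ and predicts its own sales correctly, because then $q=-\hat b\pi$.

Part (e) shows that the gap can be of second order in the departure from separability. For $\kappa=3$, the slope ratio in the robustness experiment of BSW, it gives $W_1\ge0.928\,\mathrm{OPT}$ and $W_2\ge0.981\,\mathrm{OPT}$.

## 3. Learning without a Demand Model

### 3.1. Algorithm and Regret Upper Bound

`SFS` maintains a *standing rule* $\pi$, which it charges whenever no trial is running in the current bin. It is given $G\le J+1$ measurable partitions of the context space, each with at most $T$ bins. By default these are all the partitions of $[0,1]^d$ into at most $T$ equal dyadic cubes.

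**Trials.** Let $\hat v_c$ estimate the standing rule's revenue in bin $c$. A trial of price $p$ in $c$ at scale $\delta$ charges $p$ at successive visits to $c$. It tracks the running sum of $pD_t-\hat v_c-4\delta$. The trial *fails* as soon as this sum is below $-\Lambda/\delta$, and it *passes* if it survives $\Lambda/\delta^2$ visits. Poor prices are therefore abandoned quickly.

**Algorithm 1: Self-Financing Search (`SFS`)**

*Input:* $T$, the partitions, and any initial rule $\pi=\pi_0$.

For $n=1,2,4,\dots$, run an *epoch* of $G\Lambda(J+2)n$ periods. If the next epoch does not fit in the horizon, charge $\pi$ until the end. In an epoch, take the partitions in turn. For each one, set $B=n^{-1/3}$ and repeat the following *sweep* $\Lambda$ times.

1. **Measure** ($n$ periods). Charge $\pi$. Let $n_c$ be the number of visits to bin $c$, and $\hat v_c$ its average revenue, clipped to $[0,1]$. Let $w_c$ be the largest power of two not exceeding $n_c+\Lambda$.

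2. **Pool.** Call $c$ *active* at scale $\delta$ if $w_c\delta^2\ge\Lambda^4$. At each scale, active bins with the same $w_c$ and the same $\lfloor\hat v_c/\delta\rfloor$ form a *pool*. For each pool, with $s$ bins and common weight $w$, and each $p\in\mathcal K_\delta$, draw an independent uniform $U_p\in(0,1)$ and set
$$\mu_p=w\delta^2\min\Big\{\frac{B}{U_p},\ \frac1{\Lambda^3(s+1/\delta)}\Big\}.\tag{4}$$

3. **Search** ($n$ periods per scale). At each scale, run Algorithm 2 on all its pools in parallel.

4. **Harvest** ($n$ periods). In each bin with a passed trial, replace $\pi$ by the price that passed at the largest scale. Charge the new rule. Set
$$\Gamma=\frac1n\sum_\delta\ \sum_{c\text{ passed at scale }\delta}w_c\delta,\qquad B\leftarrow n^{-1/3}+\frac{\Gamma}{\Lambda^5}.$$

**Algorithm 2: Search in one pool**

Initially all bins are *open*, and the set of live prices is $\mathcal L=\mathcal K_\delta$. Each price has exposure $e_p=0$ and pass count $S_p=0$. Its *allowance* is always $\ell_p=\mu_p(\Lambda+S_p)$. While $\mathcal L\neq\emptyset$, run a *round* of $8\Lambda n/(w\delta^2)$ periods:

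1. Set $a_p=\min\{1/|\mathcal L|,\,2\ell_p\}$ for $p\in\mathcal L$.
2. Each open bin independently draws price $p$ with probability $a_p$, or no price with the remaining probability. It runs one trial of the drawn price. A trial that is unfinished at the end of the round fails.
3. Close the bins that passed and update the counts $S_p$. Add $a_p$ to each live $e_p$, and remove from $\mathcal L$ every price with $e_p\ge\ell_p$.

The quantity $\Gamma$ records the gain of a sweep, and $B$ is the budget for the next one. For a partition $\mathcal M$, let $\omega(\mathcal M)$ be the supremum of $|\lambda(p,x)-\lambda(p,x')|$ over all prices and all $x,x'$ in a common bin.

**Theorem 1.** *Under Assumption 1 there is an absolute constant $C$ such that, for every $m\ge1$ and every input partition $\mathcal M$ with $N$ bins, `SFS` satisfies*

$$R_m(T)\le T\omega(\mathcal M)+C\Lambda^9\Big(\sqrt{mNT}+\min\big\{m^{1/4}T^{3/4},\,N^{1/3}T^{2/3}\big\}\Big).$$

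*Its expected revenue is also at least $TV(\pi_0)-C\Lambda^6T^{2/3}$.*

The second statement limits the cost of all the searching. Relative to any existing rule, the seller loses at most $\widetilde{\mathcal O}(T^{2/3})$, whatever the dimension.

**Theorem 2.** *Under Assumptions 1 and 2, `SFS` with the default partitions satisfies, for all $m\ge1$,*

$$R_m(T)=\widetilde{\mathcal O}\Big(\big(L^dm^kT^{d+k}\big)^{\frac1{d+2k}}+m^{1/4}T^{3/4}\Big),\qquad R(T)=\widetilde{\mathcal O}\Big(T^{\frac{d+2k}{d+3k}}\Big).$$

*The constant in the first bound does not depend on $L$. In particular $R_m(T)=\widetilde{\mathcal O}(\psi_m(T))$, and (2) holds.*

For $m=1$, the first bound has the same order in $T$ and $L$ as Theorem 5 of BSW.

### 3.2. Regret Lower Bound

**Theorem 3.** *Fix $d\ge1$, $k\in(0,1]$ and $L>0$. There is $\gamma>0$ such that, for all $m$ and $T$ and every policy, some instance with standard normal noise satisfies Assumptions 1 and 2 and has*

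$$R(T)=R_m(T)\ge\gamma\,\psi_m(T).$$

*In this instance $\mathcal P$ has finite support, which splits into at most $m$ non-crossing segments.*

The proof hides a small revenue peak in each context. When $d\ge2k$, there are many contexts, and each must be searched over up to $m$ known prices. When $d<2k$, there are many revenue levels with $m$ contexts each, and each context must be searched over a whole price grid. These two difficulties give the two terms in $\theta$.

## 4. Discussions

The following statements concern the usual regret. The seller need not know which of them applies.

**Corollary 1.** *Suppose Assumption 1 holds. In (a) and (b), suppose also that Assumption 2 holds and `SFS` uses the default partitions.*

*(a) Under the condition of Proposition 1(b), $R(T)\le(2\eta+\rho)T+\widetilde{\mathcal O}(\psi_m(T))$. For $\eta=\rho=0$ this is minimax optimal up to logarithmic factors.*

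*(b) If $\mathrm{OPT}-W_m=\mathcal O(m^{-\alpha})$ for some $\alpha>0$, then $R(T)=\widetilde{\mathcal O}\big(T^{1-\alpha\theta/(\alpha+\theta)}\big)$.*

*(c) Suppose the context is one of $N\le T$ products, which form $m$ unknown non-crossing clusters. With the partition into products, $R(T)=\widetilde{\mathcal O}\big(\sqrt{mNT}+m^{1/4}T^{3/4}\big)$.*

*Proof.* Part (a) combines (2), Proposition 1(b) and Theorem 3. For (b), take $m=\lceil T^{\theta/(\alpha+\theta)}\rceil$ in (2). For (c), use Proposition 1(b) and Theorem 1 with $\omega=0$. ∎

Part (c) is a stylized version of the retail problem that motivated BSW. The clusters are never estimated, and one may be additive while another is multiplicative.

The results also explain where the non-parametric advantage of separability comes from. At each revenue target, one price serves every context that can exceed the target. The regret depends on how many such prices are needed, and the additive formula is one way to make that number equal to one.

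## 5. Concluding Remarks

For nonincreasing demand with Hölder exponent $k\le1$ and i.i.d. contexts, we have determined the minimax regret against every $W_m$ up to logarithmic factors. One algorithm attains all these rates.

The algorithm does not exploit smoothness $k>1$, and we do not recover the faster rates that BSW obtain when one effect is linear. Our lower bound for $d=1$, $k>1/2$ uses non-separable instances, so it does not settle their exactly separable problem in that case. The constants and logarithmic factors are large, and we make no claim about numerical performance. It would be valuable to replace the bins by general regression methods.

## Appendix A. Proof for Proposition 1

Write $r^*(x)=\sup_pr(p,x)$. By (3), $r^*$ is the uniform limit of maxima over finite grids, so it is measurable.

**(a)** We have $H_m(y)\le H_{m+1}(y)\le\mathcal P(r^*>y)$. A fixed menu $\Phi$ of at most $m$ prices gives $W_m\ge\mathbb E\max_{p\in\Phi}r(p,x)$. Take $\Phi$ to be a singleton, or take $\{0,1/m,\dots,1-1/m\}$ and round prices down as in (3).

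**(b)** Let the sets be $X_1,\dots,X_m$, with non-crossing approximations $\tilde\lambda_i$. Fix a finite grid $F$ and $y\ge0$. The sets $\{x\in X_i:p\tilde\lambda_i(p,x)>y+\eta\}$, $p\in F$, are nested, since otherwise two curves would cross. Let $p_i$ give the largest one.

If $x\in X_i$ and $\max_{p\in F}r(p,x)>y+2\eta$, then $x$ lies in that largest set, so $r(p_i,x)>y$. Hence

$$H_m(y)\ge\mathcal P\Big(x\in\textstyle\bigcup_iX_i,\ \max_{p\in F}r(p,x)>y+2\eta\Big).$$

Integrating gives $W_m\ge\mathbb E\max_{p\in F}r(p,x)-2\eta-\rho$. Now refine $F$.

**(c)** The function $\lambda^\uparrow(p,u)$ is nonincreasing in $p$ and nondecreasing in $u$. With a uniform context $u$ it is a non-crossing model, and at each price it has the same distribution as $\lambda$. The value $W_1$ depends only on these distributions. Part (b) gives the formula, and (a) gives minimality.

**(d)** Let $z=\pi+q$ and $E=\{x:\pi(x)q(x)>y\}$. If $x\in E$ and $z(x')\ge z(x)$, then $\pi(x')\ge\pi(x)$ and $q(x')\ge q(x)$. By monotonicity, $r(\pi(x),x')\ge\pi(x)q(x')>y$. Thus, if $E$ is nonempty,

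$$H_1(y)\ge\sup_{x\in E}\mathcal P\{x':z(x')\ge z(x)\}\ge\mathcal P(E).$$

Integrate over $y$.

**(e)** Here $r^*=a^2/(4b)\le1/(4\underline b)$. Choose $b_1,\dots,b_m\in[\underline b,\kappa\underline b]$ so that each $b$ in this interval has $|\ln(b/b_j)|\le(\ln\kappa)/(2m)$ for some $j$. For $0<y\le1/(4\underline b)$, the price $\sqrt{y/b_j}$ is feasible. It earns more than $y$ exactly when

$$\frac{a^2}{4b}>y\,\frac{(b+b_j)^2}{4bb_j}=y\cosh^2\Big(\frac12\ln\frac b{b_j}\Big).$$

Hence $H_m(y)\ge\mathcal P\big(r^*>y\cosh^2(\frac{\ln\kappa}{4m})\big)$ for all $y>0$. Integrate over $y$. ∎

## Appendix B. Proofs for Statements in Section 3.1

Bins of probability zero are ignored. In a sweep that starts with standing rule $\pi$, put

$$v_c=\mathbb E[r(\pi(x),x)\mid x\in c],\qquad \bar r(p,c)=\mathbb E[r(p,x)\mid x\in c].$$

A price $p\in\mathcal K_\delta$ is *good* for $c$ at scale $\delta$ if $\bar r(p,c)\ge v_c+5\delta$. The *cost* of a trial that uses $i$ visits is $i(v_c-\bar r(p,c))$.

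An active bin has $n_c\ge w_c-\Lambda\ge w_c/2$. On every sample path and at every scale, therefore,

$$\sum_{c\text{ active}}w_c\le2n,\qquad\text{and consequently}\qquad\Gamma\le2.\tag{5}$$

Since $n$, $w$ and $1/\delta$ are powers of two and $w\le 2n$, the round length is an integer.

### B.1. The Search in a Pool

**Lemma 1.** *On every sample path, Algorithm 2 ends within $n$ periods, and $e_p\le3\mu_p(\Lambda+S_p)$ throughout.*

*Proof.* A live price starts a round with $e_p<\ell_p$ and gains at most $2\ell_p$. Allowances never decrease, which proves the second claim. Since $\sum_pS_p\le s$, equation (4) gives

$$\sum_pe_p\le\frac{3w\delta^2(\Lambda/\delta+s)}{\Lambda^3(s+1/\delta)}\le\frac{3w\delta^2}{\Lambda^2}.$$

Call a live price *limited* in a round if $a_p<1/|\mathcal L|$. Call the round *full* if at most half of the live prices are limited. A full round adds at least $1/2$ to $\sum_pe_p$, so there are at most $6w\delta^2/\Lambda^2$ full rounds.

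A limited price gains exposure $2\ell_p$, so it survives only if $\Lambda+S_p$ more than doubles. As $S_p\le T$, each price is limited at most $J+2$ times. Suppose $|\mathcal L|=h$ at some point. Until $|\mathcal L|\le h/2$, each non-full round has more than $h/4$ limited prices, so there are at most $4(J+2)$ such rounds. The set $\mathcal L$ is empty after $J+1$ halvings. Thus at most $\Lambda^2$ rounds are not full.

Activity gives $\Lambda^2\le w\delta^2/\Lambda^2$. There are therefore at most $7w\delta^2/\Lambda^2$ rounds, which last at most $56n/\Lambda\le n$ periods. ∎

### B.2. The Clean Event

We use the following Chernoff bounds. If $Y$ is a sum of independent $[0,1]$-valued variables, then $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$ and $\mathbb Ee^{Y/2}\le e^{3\mathbb EY/4}$. Hence

$$\mathbb P\big(Y<\tfrac12\mathbb EY-\Lambda\big)\le e^{-\Lambda},\qquad\mathbb P\big(Y>\tfrac32\mathbb EY+\Lambda\big)\le e^{-\Lambda/2}.\tag{6}$$

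Fix $m$ and $\mathcal M$ as in Theorem 1. Let $\mathcal G$ be the event that the following four statements hold.

**(E1)** In every time interval $I$, every bin $c$ of every partition has between $\frac12|I|\mathcal P(c)-\Lambda$ and $\frac32|I|\mathcal P(c)+\Lambda$ visits.

**(E2)** In every measurement of a bin and in every trial, the first $i$ observed revenues sum to within $\sqrt{\Lambda i}$ of $iv_c$ or $i\bar r(p,c)$, respectively, for every $i$ reached.

**(E3)** For every pool and price $p$, $\frac12\sum_ju_ja_{p,j}\le\sum_jY_j+\Lambda$. Here $j$ runs over the rounds in which $p$ is live, $u_j$ counts the open bins for which $p$ is good, and $Y_j$ counts those among them that draw $p$.

**(E4)** Inequality (11) below holds in every sweep on $\mathcal M$.

Statements (E1) and (E4) are instances of (6).

For (E2), condition on the past and on the bin of $x_t$. This determines which measurement or trial, if any, period $t$ belongs to. The centered revenue is then sub-Gaussian with variance proxy at most $5/4$. By Azuma's inequality, each starting period and each $i$ fails with probability at most $2e^{-\Lambda/4}$.

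For (E3), $Y_j$ is conditionally binomial with mean $u_ja_{p,j}$. Thus $\exp\sum_j(\frac12u_ja_{p,j}-Y_j)$ is a supermartingale, and Ville's inequality bounds the failure probability by $e^{-\Lambda}$.

There are at most $10T^4$ individual events. Each fails with probability at most $2e^{-\Lambda/4}\le T^{-300}$, so $\mathbb P(\mathcal G^c)\le T^{-2}$.

**Lemma 2.** *On $\mathcal G$, the following hold in every sweep.*

*(a) Every bin has $\mathcal P(c)\le4w_c/n$. A bin active at scale $\delta$ has $\mathcal P(c)\ge w_c/(2n)$ and $|\hat v_c-v_c|\le\delta$.*

*(b) Every trial costs at most $3\Lambda/\delta$. A trial of a good price passes. A passing price has $\bar r(p,c)\ge v_c+\delta$.*

*(c) When Algorithm 2 ends, each price $p$ is good for at most $2/\mu_p$ open bins of the pool.*

*(d) The new rule $\pi'$ satisfies $V(\pi')\ge V(\pi)+\Gamma/4$.*

*Proof.* (a) By (E1), $n\mathcal P(c)\le2(n_c+\Lambda)\le4w_c$. For an active bin, $\frac32n\mathcal P(c)\ge w_c-2\Lambda\ge\frac34w_c$. Also $n_c\ge\Lambda/\delta^2$, so (E2) gives the bound on $\hat v_c$.

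(b) By (a) and (E1), a bin receives at least $2\Lambda/\delta^2-\Lambda\ge\Lambda/\delta^2$ visits per round, so all trials finish. By (E2), the running sum after $i$ visits is within $\Lambda/\delta$ of $i(\bar r(p,c)-\hat v_c-4\delta)$.

For a good price this drift is nonnegative, so the trial passes. Conversely, passing implies $\bar r(p,c)\ge\hat v_c+2\delta\ge v_c+\delta$. A trial with $i$ visits survived the first $i-1$, so $(i-1)(v_c-\bar r(p,c))\le2\Lambda/\delta$. The last visit costs at most 1.

(c) Let $u$ be the final number of such bins. Then $u\le u_j$ for all $j$, and $\sum_jY_j\le S_p$ by (b). The removal rule and (E3) give

$$\tfrac12u\,\mu_p(\Lambda+S_p)\le\tfrac12u\,e_p\le S_p+\Lambda.$$

(d) In each updated bin, the mean revenue rises by at least the largest scale at which a trial passed. That scale is at least half the sum of the passing scales. Multiply by $\mathcal P(c)\ge w_c/(2n)$ and sum over bins. ∎

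### B.3. Progress toward the Benchmark

Let $\overline W_m$ be (1) with $r$ replaced by its bin averages $\bar r$ on $\mathcal M$. Since $r\le\bar r+\omega(\mathcal M)$, shifting $y$ gives

$$W_m\le\overline W_m+\omega(\mathcal M).\tag{7}$$

Consider a sweep on $\mathcal M$ with block length $n$. Define

$$\Delta=\overline W_m-V(\pi),\qquad\epsilon=\epsilon_n=\max\Big\{\sqrt{mN/n},\ \min\big\{(m/n)^{1/4},(N/n)^{1/3}\big\}\Big\}.$$

This choice ensures

$$\epsilon\ge n^{-1/3},\qquad mN\le n\epsilon^2,\qquad\min\{N,m/\epsilon\}\le n\epsilon^3.\tag{8}$$

For a pool $Q$ at scale $\delta$, choose at most $m$ prices in $\mathcal K_\delta$ to maximize the total probability of the bins of $Q$ for which one of them is good. Call this maximum $h(Q)$. Let $\iota_\delta$ be the total probability of the bins that are inactive at scale $\delta$.

**Lemma 3.** *On $\mathcal G$,*

$$\Delta\le12\epsilon+\sum_{\delta>\epsilon}\Big(12\delta\,\iota_\delta+15\delta\sum_{Q\text{ at scale }\delta}h(Q)\Big).$$

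*Proof.* Let $c$ be the bin of a random context, so that $V(\pi)=\int_0^1\mathcal P(v_c>y)\,dy$. For any $y$ and any menu $\Phi$ of at most $m$ prices,

$$\mathcal P\Big(\max_{p\in\Phi}\bar r(p,c)>y\Big)-\mathcal P(v_c>y)\le\mathcal P\Big(v_c\le y<\max_{p\in\Phi}\bar r(p,c)\Big).\tag{9}$$

Take a bin in the last event, and let $\xi=\max_{p\in\Phi}\bar r(p,c)-v_c$. If $\xi<12\epsilon$, then $v_c\le y<v_c+12\epsilon$.

Otherwise some scale $\delta>\epsilon$ has $6\delta\le\xi<12\delta$, and then $v_c\le y<v_c+12\delta$. By (3), the menu $\Phi$ rounded down to $\mathcal K_\delta$ contains a good price for $c$. If $c$ is active, let $Q$ be its pool and $j=\lfloor\hat v_c/\delta\rfloor$. Lemma 2(a) then puts $y$ in the interval $I_Q=[(j-1)\delta,(j+14)\delta]$.

The right side of (9) is therefore at most

$$\mathcal P(v_c\le y<v_c+12\epsilon)+\sum_{\delta>\epsilon}\Big(\mathcal P(c\text{ inactive at }\delta,\ v_c\le y<v_c+12\delta)+\sum_Qh(Q)\mathbf 1\{y\in I_Q\}\Big).$$

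This bound does not involve $\Phi$. Take the supremum over $\Phi$ and integrate over $y$. ∎

**Lemma 4.** *On $\mathcal G$, if a sweep on $\mathcal M$ starts with budget $B$ and $\Delta\ge\Lambda^6\epsilon$, then*

$$\Gamma\ge\frac{\Delta}{300}\min\Big\{1,\frac{\Lambda^3B}{\epsilon}\Big\}.$$

*Proof.* **Step 1: witness sets.** In each pool at a scale $\delta>\epsilon$, assign each bin counted by $h(Q)$ to one of the chosen prices that is good for it. This yields at most $m$ disjoint nonempty sets $A$ of bins per pool, with distinct prices $p(A)$. Put

$$z_A=\delta w|A|/n.$$

Lemma 2(a) gives $\delta h(Q)\le4\sum_{A\subset Q}z_A$. Call $A$ *heavy* if

$$z_A\ge\frac{4\Lambda^3(s+1/\epsilon)}{n\epsilon},$$

where $s$ is the size of its pool. Let $Z$ be the sum of $z_A$ over heavy sets at all these scales.

A scale has at most $(2/\delta)(J+2)\le\Lambda/\epsilon$ pools. By (8), it has at most $\min\{N,m\Lambda/\epsilon\}\le\Lambda n\epsilon^3$ sets. The sum of $s$ over these sets is at most $mN\le n\epsilon^2$. The values $z_A$ of the non-heavy sets at one scale thus sum to at most $8\Lambda^4\epsilon$.

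Lemma 2(a) also gives $\delta\iota_\delta\le4\Lambda^4N/(n\delta)\le4\Lambda^4\epsilon$. Substituting in Lemma 3,

$$\Delta\le12\epsilon+528J\Lambda^4\epsilon+60Z\le\Lambda^5\epsilon+60Z.\tag{10}$$

**Step 2: funded sets.** Call a heavy set *funded* if

$$U_{p(A)}\le q_A:=\min\{1,\ Bn\epsilon z_A/4\}.$$

For a funded set, (4) and $\delta>\epsilon$ give

$$\mu_{p(A)}|A|=n\delta z_A\min\Big\{\frac B{U_{p(A)}},\frac1{\Lambda^3(s+1/\delta)}\Big\}\ge4.$$

By Lemma 2(c), at least half of its bins pass a trial at scale $\delta$. The sets at each scale are disjoint, so $\Gamma\ge\frac12\sum_{A\text{ funded}}z_A$.

**Step 3: concentration.** The sets are determined by the end of the measurement block. Given that history, they are funded independently. Heaviness implies $q_A\ge q:=\min\{1,\Lambda^3B/\epsilon\}$.

Both $B$ and $\epsilon$ are at least $n^{-1/3}$, so every set with $q_A<1$ has $z_A\le4n^{-1/3}$. Apply (6) to these sets after dividing by $4n^{-1/3}$. The remaining heavy sets are always funded. With conditional probability at least $1-e^{-\Lambda}$,

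$$\sum_{A\text{ funded}}z_A\ge\tfrac12qZ-4\Lambda n^{-1/3}.\tag{11}$$

This is (E4). Neither its definition nor its probability bound uses $\mathcal G$.

Since $q\epsilon\ge n^{-1/3}$, we obtain $\Gamma\ge q(Z/4-2\Lambda\epsilon)$. Finally, (10), $\Delta\ge\Lambda^6\epsilon$ and $\Lambda\ge3000$ give $Z/4-2\Lambda\epsilon\ge\Delta/300$. ∎

**Lemma 5.** *On $\mathcal G$, from the end of the epoch with block length $n$ onward,*

$$V(\pi)\ge W_m-\omega(\mathcal M)-\Lambda^6\epsilon_n.$$

*Proof.* By Lemma 2(d), $V(\pi)$ never decreases. Suppose that $\Delta\ge\Lambda^6\epsilon$ after the epoch's $\Lambda$ sweeps on $\mathcal M$. Then this held before each of them, and $\epsilon\le1$. By Lemma 4, each new budget is at least

$$\frac{\Gamma}{\Lambda^5}\ge\frac{\Lambda}{300}\min\{\epsilon,\Lambda^3B\}\ge\min\{\epsilon,2B\}.$$

After $J$ sweeps the budget is at least $\epsilon$, and it stays so. By Lemmas 4 and 2(d), each later sweep multiplies $\Delta$ by at most $1-1/1200$. At least $999J$ sweeps remain, so at the end $\Delta\le2^{-J}\le\epsilon$. This is a contradiction. Now use (7). ∎

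### B.4. Proof for Theorem 1

Let $\pi_t$ be the standing rule in period $t$. Conditioning on the past and on the bin of $x_t$ gives

$$\mathbb E\sum_tr(p_t,x_t)=\mathbb E\sum_tV(\pi_t)-\mathbb E[\text{total cost of trials}].\tag{12}$$

**Bounding the cost.** Let $X$ be the sum of $3\Lambda/\delta$ over all trials. The total cost is at most $X$ on $\mathcal G$, and at most $T$ always. In a round, the conditional expected number of trials is at most $s\sum_pa_p$. By Lemma 1 and (4), $\mathbb EX$ is at most the expectation of the sum over all pools of

$$\frac{9\Lambda s}\delta\sum_p\mu_p(\Lambda+S_p)\le\frac{9\Lambda^2s}\delta\sum_p\mu_p+\frac{9w\delta}{\Lambda^2}\sum_pS_p.$$

Within a sweep, the last terms sum to $9n\Gamma/\Lambda^2$.

For the first terms, $B\ge T^{-1/3}$ implies $\mathbb E_U\min\{B/U,1\}\le\Lambda B$. Given the history up to the end of the measurement block, the first term thus has mean at most $9\Lambda^3Bsw$. By (5), these means sum to at most $18\Lambda^4nB$ over all pools and scales.

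Each budget is $n^{-1/3}$, possibly plus $\Gamma/\Lambda^5$ from the preceding sweep of the same epoch. Since $18/\Lambda+9/\Lambda^2\le1/4$,

$$\mathbb EX\le\sum_{\text{sweeps}}18\Lambda^4n^{2/3}+\mathbb E\sum_{\text{sweeps}}\frac{n\Gamma}4.\tag{13}$$

An epoch has at most $\Lambda^2$ sweeps, so the first sum is $\mathcal O(\Lambda^6T^{2/3})$.

**Paying for the trials.** Let $\pi_t^\circ$ be the standing rule at the start of the epoch containing $t$. After the last epoch, let it be the final rule. On $\mathcal G$ we have $V(\pi_t)\ge V(\pi_t^\circ)$ for all $t$. By Lemma 2(d), the difference is at least $\Gamma/4$ during the $n$ harvest periods of each sweep. These gains cancel the second sum in (13).

By (5) and $\mathbb P(\mathcal G^c)\le T^{-2}$, the complement of $\mathcal G$ contributes $\mathcal O(1)$. Thus (12) yields

$$\mathbb E\sum_tr(p_t,x_t)\ge\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_tV(\pi_t^\circ)\Big]-\mathcal O(\Lambda^6T^{2/3}).$$

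On $\mathcal G$ we have $V(\pi_t^\circ)\ge V(\pi_0)$, which proves the second claim of the theorem.

**Summing over epochs.** At most $\Lambda^3$ periods pass before the first epoch is complete or the horizon ends. The epoch after the one with block length $n$, or the final stretch that replaces it, lasts at most $2\Lambda^3n$ periods. Lemma 5 gives

$$R_m(T)\le T\omega(\mathcal M)+\sum_{n=1,2,4,\dots;\ n\le T}2\Lambda^9n\epsilon_n+\mathcal O(\Lambda^6T^{2/3}).$$

The quantity $n\epsilon_n$ grows at least as fast as $\sqrt n$, so the sum is $\mathcal O(\Lambda^9T\epsilon_T)$. Also $T\epsilon_T\ge T^{2/3}$. This proves the first claim. ∎

### B.5. Proof for Theorem 2

Given $h\in(0,1]$, take dyadic cubes with side in $(h/2,h]$. Then $\omega\le Lh^k$ and $N\le2^dh^{-d}$. The bound of Theorem 1 applies to this partition, since it is trivial when $N>T$.

For the first claim we may assume $m\le T$. Choose

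$$h=\min\big\{1,(m/(L^2T))^{1/(d+2k)}\big\}.$$

Then $TLh^k+\sqrt{mNT}$ is at most a constant depending on $d$ times $(L^dm^kT^{d+k})^{1/(d+2k)}+\sqrt{mT}$. Finally, $\sqrt{mT}\le m^{1/4}T^{3/4}$.

For the second claim put $\eta=T^{-k/(d+3k)}$, $h=\eta^{1/k}$ and $m'=\lceil1/\eta\rceil$. Each of $T\omega$, $\sqrt{m'NT}$ and $N^{1/3}T^{2/3}$ is $\mathcal O(T\eta)$. Proposition 1(a) gives $R(T)\le R_{m'}(T)+T\eta=\widetilde{\mathcal O}(T\eta)$.

The remaining statements follow from $R(T)=R_m(T)+T(\mathrm{OPT}-W_m)\ge R_m(T)$. ∎

## Appendix C. Proof for Theorem 3

**Demand curves.** Let $\gamma_0=\min\{1,L\}/64$ and $0<\epsilon\le\gamma_0$. Set

$$M=\lfloor(\gamma_0/\epsilon)^{1/k}\rfloor,\qquad K_0=\lfloor\gamma_0/\epsilon\rfloor.$$

For $1\le K\le K_0$ and $j=0,\dots,K$, define

$$\phi_j(p)=\Big(\epsilon-\tfrac18\big|p-\tfrac12-8\epsilon(2j+1)\big|\Big)^+.$$

The intervals $I_j=\{\phi_j>0\}$ are disjoint and lie in $[1/2,1]$.

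Let $\mathcal P$ be uniform on points $x^0,\dots,x^{N-1}$, specified below. Point $i$ has a base level $a_i\in[1/8,1/4]$ and a hidden label $\sigma_i\in\{0,\dots,K\}$. Define

$$u_i=a_i+\tfrac12\phi_0+\mathbf 1\{\sigma_i\ge1\}\phi_{\sigma_i},\qquad\lambda_i(p)=\min\{1,u_i(p)/p\},\qquad\lambda_i(0)=1.$$

We have $a_i\le u_i\le a_i+\epsilon\le1/2$. The slope of $u_i$ is at most $1/8\le u_i(p)/p$, so $\lambda_i$ is nonincreasing. All the curves equal 1 on $[0,1/8]$, so

$$\|\lambda_i-\lambda_j\|_\infty\le8(\epsilon+|a_i-a_j|).\tag{14}$$

**Case $d\ge2k$.** Use a grid of $N=M^d$ points with spacing $1/M$. Put $a_i=1/8$ and $K=\min\{m,K_0\}$. Since $\epsilon\le\gamma_0M^{-k}$, inequality (14) gives the Hölder condition on the support. Group the points by label, placing label 0 with label 1. This gives at most $m$ non-crossing segments.

**Case $d<2k$.** Here $d=1$. Put

$$N=\min\{M,mK_0\},\qquad K=K_0,\qquad x^i=i/N,\qquad a_i=\tfrac18+\epsilon\lfloor i/m\rfloor.$$

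We have $\epsilon\le\gamma_0N^{-k}$ and $\epsilon/m\le\gamma_0/N$. For $i\neq j$, the right side of (14) is therefore at most

$$8\big(2\epsilon+\epsilon|i-j|/m\big)\le24\gamma_0|x^i-x^j|^k\le L|x^i-x^j|^k.$$

Points whose indices agree modulo $m$ have base levels at least $\epsilon$ apart, so their curves do not cross. Again there are at most $m$ segments.

In both cases, extend demand to the cube by

$$\lambda(p,x)=\min\Big\{1,\ \min_i\big[\lambda_i(p)+L\|x-x^i\|_\infty^k\big]\Big\}.$$

This agrees with $\lambda_i$ at $x^i$ and satisfies Assumptions 1 and 2. Proposition 1(b) gives $W_m=\mathrm{OPT}$.

**Information bound.** We follow the change-of-measure argument of Auer et al. (2002). Draw the labels independently. Each is 0 with probability $1/2$ and otherwise uniform on $\{1,\dots,K\}$.

Fix $i$ and the other labels, and let $\mathbb P_j$ be the law of the history when $\sigma_i=j$. For $j\ge1$, let $T_j$ count the periods with context $x^i$ and price in $I_j$. Mean demands under $\mathbb P_0$ and $\mathbb P_j$ differ only in those periods, and by at most $2\epsilon$. The chain rule and Pinsker's inequality give

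$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le2\epsilon^2\,\mathbb E_0T_j,\qquad\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le\epsilon\sqrt{\mathbb E_0T_j}.$$

Moreover, $\sum_{j\ge1}\mathbb E_0T_j\le T/N$.

Under label 0, a price in $I_1\cup\dots\cup I_K$ loses $\epsilon/2$. Under label $j\ge1$, a price outside $I_j$ loses at least $\epsilon/2$. Fix a period $t$ and put $\alpha_j=\mathbb P_0(p_t\in I_j\mid x_t=x^i)$. The context $x_t$ is independent of the past. Given $x_t=x^i$, the expected loss averaged over $\sigma_i$ is therefore at least

$$\frac\epsilon4\Big[\sum_{j=1}^K\alpha_j+\frac1K\sum_{j=1}^K\big(1-\alpha_j-\epsilon\sqrt{\mathbb E_0T_j}\big)\Big]\ge\frac\epsilon4\Big[1-\epsilon\sqrt{\frac T{NK}}\Big].$$

If $4\epsilon^2T\le NK$, this is at least $\epsilon/8$. Averaging over $i$ and the other labels, and summing over $t$, shows that some label vector has regret at least $\epsilon T/8$.

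**Choice of $\epsilon$.** In both cases,

$$NK\ge\gamma_1\min\big\{m\epsilon^{2-1/\theta},\ \epsilon^{-1-d/k}\big\},$$

where $\gamma_1>0$ depends only on $d,k,L$. Hence $4\epsilon^2T\le NK$ holds for

$$\epsilon=\gamma_2\min\big\{(m/T)^\theta,\ T^{-k/(d+3k)}\big\}=\gamma_2\,\psi_m(T)/T,$$

with a sufficiently small $\gamma_2\le\gamma_0$ that depends only on $d,k,L$. The theorem follows with $\gamma=\gamma_2/8$. ∎
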